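# The Value of a Hierarchy: Minimax Regret of Conversational Bandits on Every Key-Term Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conversational recommender can ask about a category of items, called a key-term, instead of recommending an item. Zuo et al. observed that such questions have a cost and that the answers follow the best items in the category. We determine how much these questions are worth when a key-term's reward is a discounted maximum of its items' rewards. For every tree of key-terms and every horizon, we give the minimax regret up to a constant factor, together with the optimal trade-off between questions and recommendations. The answer is governed by a new recursive index of the tree, a fractional relative of the Horton–Strahler number. We propose an algorithm, Hier-Search, that attains the bound without knowing any reward gaps, and we prove a matching lower bound on each tree. Unexpected rates appear. For example, a nested chain of key-terms over $N$ items has regret $\Theta(N^{2/7}T^{4/7})$ for $N^{2/3}\le T\le N^3$.

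## 1 Introduction

A recommender that meets a new user cannot afford to try a large catalogue item by item. Conversational systems shorten the search by asking about key-terms such as "fast food". Zuo et al. [1] made two changes to the bandit model of this process. They charged regret for questions as well as for recommendations. They also found, in a survey and in rating data, that a key-term's reward follows its best items rather than its average item. Their experiments take this reward to be a discounted maximum of the item rewards.

**Research challenges.** Their algorithm, Hier-UCB, has a gap-dependent guarantee for one layer of key-terms. The guarantee deteriorates as gaps shrink, and it needs a switching parameter chosen from those gaps. This leaves the underlying design question open. Given a hierarchy, how much regret can it save, and how often should the system ask?

Neither the depth nor the branching factor answers this question. Suppose the key-terms are the nested sets $\{1,\dots,i\}$, $i\le N$. With exact answers, binary search finds a best item in about $\log_2N$ questions. With noise, the maximum can rise through many undetectable steps, and we will see that $\Theta(N^{2/3}/\epsilon^2)$ interactions are needed for error $\epsilon$. A general tree mixes such chains with branching at many scales. In addition, one question deep in the tree carries information about all the levels above it, so lower bounds for separate levels do not simply add.

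**Our contributions.** We define an *effective number of items* $D_m$ for an agent that asks one question per $m$ recommendations. It is computed in one bottom-up pass over the tree. Our main result, Theorem 1, says that for every hierarchy and every horizon $T$,

$$\mathrm{Reg}^*(T)\asymp\min\Big\{T,\ \inf_m\Big(\frac Tm+\sqrt{D_mT}\Big)\Big\}.$$

No logarithmic factors are hidden. The result has three parts.

- We *introduce an index of a tree* that measures the difficulty of searching it through noisy maxima.
- We *propose Hier-Search*, whose sampling cost and error are both paid for by the decrease of this index.
- We *prove a matching lower bound on every tree*, against all adaptive agents.

Section 2 reviews related work, and Section 3 gives the model and the index. Section 4 contains the algorithm and the proofs. Section 5 evaluates the formula on several hierarchies, and Section 6 concludes.

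## 2 Related Work

### 2.1 Conversational Preference Elicitation

Christakopoulou et al. [2] brought bandit methods to conversational recommendation. Zhang et al. [3], Wang et al. [4] and Liu et al. [5] study models in which key-term feedback is linear in a preference vector and questions incur no regret. The last of these includes a minimax lower bound for that setting.

The closest work is Zuo et al. [1], whose regret definition and experimental reward model we use. Their analysis assumes only that the best key-term contains the best item. It gives no lower bound and does not treat deeper hierarchies.

### 2.2 Bandits with Hierarchy

Categorized bandits [6] and $\mathcal X$-armed bandits [7] assume dominance or smoothness of the item rewards. Our item rewards are arbitrary. In [8], internal nodes return averages. In best-of-$K$ bandits [9], a set returns the maximum of realized rewards rather than of means.

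Noisy subtree maxima also appear in private selection. Steinke [10] descends a balanced binary tree, which in our terms uses $O(\epsilon^{-2}\log^3N)$ samples. Leeman and Manurangsi [11] improve on this with queries that are not confined to a given tree. The general theory of Foster et al. [12] covers structured bandits, but its upper and lower bounds differ by an estimation term that can be of order $N$ here. We know of no earlier matching bounds for arbitrary trees.

Our index is modelled on the Horton–Strahler number [13]. The algorithm borrows heavy paths [14] and noisy bisection [15], and it calls Median Elimination [16] and MOSS [17].

## 3 Problem Formulation

### 3.1 Stochastic Conversational Bandit

A hierarchy $\mathcal H$ is a rooted tree whose $N\ge2$ leaves are items. Its internal nodes, including the root, are key-terms, and each has at least two children. We identify a node with the set of items below it. Item $a$ has an unknown mean $\mu_a\in[0,1]$. Write $\mu(u)=\max_{a\in u}\mu_a$ and $\mu^*=\max_a\mu_a$.

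In each round the agent either *recommends* an item $a$, with mean reward $\mu_a$, or *asks* about a key-term $u$, with mean reward $\lambda\mu(u)$. The discount $\lambda\in(0,1)$ is known. Rewards carry independent standard Gaussian noise. We study two quantities.

- $\mathrm{Reg}^*(T)$ is the minimax regret, where regret is $T\mu^*$ minus the expected total reward in $T$ rounds.
- $\mathrm{Err}(T,m)$ is the minimax value of $\mathbb E[\mu^*-\mu_{\hat a}]$ over agents that make at most $T$ recommendations, ask at most $T/m$ questions, and output an item $\hat a$.

Throughout, $m\in\{1,2,4,\dots\}$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\asymp$ depend only on $\lambda$.

### 3.2 Hierarchy Size Revisited

Define the *index* $\phi$ bottom-up. A leaf has index $0$. Let $u$ have children $c_0,\dots,c_d$, in nonincreasing order of index. Then $\phi(u)$ is the smallest $x$ such that

$$x-\phi(c_j)\ge j^{1/3}\quad(1\le j\le d),\tag{1}$$

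$$x-\phi(c_0)\ge\sum_{j=1}^d\big(x-\phi(c_j)\big)^{-7/2}.\tag{2}$$

At least one of these inequalities is tight. We call $c_0$ the *heavy* child and the others *light*. A light child $c$ has *gap* $\gamma(c)=\phi(u)-\phi(c)\ge1$. By (1),

$$\sum_{j\ge1}\gamma(c_j)^{-7/2}\le\sum_{j\ge1}j^{-7/6}<7.\tag{3}$$

The exponents have an informal explanation. Entering a subtree of gap $g$ is worth an error of $g$ and a sampling cost of $g$. That cost pays for inspecting $g^3$ subtrees to accuracy $g$, or for detecting a drop of $g^{-1/2}$ along a path. So $g^3$ such subtrees can conceal a drop of $g^{-1/2}$, which is $g^{-7/2}$ each.

Recommendations are cheaper than questions, and we account for this by bundling items. List the items from left to right. Cut the list into $\max\{1,\lfloor N/m\rfloor\}$ consecutive *bundles*, all of size $m$ except the last, which takes the remaining items. A key-term *cuts* a bundle if it contains some but not all of its items. Each key-term cuts at most two bundles.

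Let $\mathcal H_m$ be the tree whose leaves are the bundles and whose internal nodes are the distinct sets $\{\text{bundles contained in }u\}$ of size at least two. Let $\Phi_m$ be the index of its root, and define

$$D_m=\min\{N,\ m(1+\Phi_m)^3\}.$$

## 4 Algorithm & Theoretical Analysis

### 4.1 Hier-Search

The inputs are a bundle size $m$ with $\Phi:=\Phi_m\ge1$ and a scale $0<\theta\le1/\Phi$. Put $v=\mu/\theta$. For accounting, a question *costs* $\theta^2$ and a recommendation costs $\theta^2/m$. We use two known results for $k$ arms with 1-subgaussian noise.

- **Median Elimination** [16] finds an $\epsilon$-optimal arm with probability $1-\delta$ from $O(k\epsilon^{-2}\log(2/\delta))$ samples, for $\epsilon=O(1)$. It is stated there for bounded rewards, but the proof uses only subgaussian tails.
- **MOSS** [18, Theorem 9.1] has regret at most $39\sqrt{kt}$ plus the sum of the suboptimality gaps in $t$ rounds.

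Sampling the arm returned by Median Elimination also estimates the best mean. So we can find, or estimate, the largest $v$ among $k$ key-terms to accuracy $\eta\le2\Phi$ at cost $O(k\eta^{-2}\log(2/\delta))$.

The algorithm walks down $\mathcal H_m$, representing each internal node by the highest key-term that defines it. The *own items* of such a key-term are those in none of its internal children. They lie in its leaf children or in the bundles it cuts. A node with $d$ light children therefore has at most $2m(d+3)\le8md$ own items. We give items index $0$.

**Exits.** At the current node $u$, let $u_1=u,\dots,u_\ell$ be the nodes of its heavy path with index above $\phi(u)-1$. The *exits at position $i$* are the own items of $u_i$ and its internal children outside this list. Write $\mathrm{loss}(w)=v(u)-v(w)$.

A key-term exit $w$ has *class* $\lfloor\log_2(\phi(u)-\phi(w))\rfloor$. Items have the larger class $\bar k=\lfloor\log_2\phi(u)\rfloor+1$. Moving to an exit of class $k$ lowers the index by at least $2^{k-1}$.

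**Mass.** Give a key-term exit of class $k$ the mass $2^{-7k/2}/400$, and give an item the mass $2^{-7\bar k/2}/(400m)$. For an interval $I$ of positions, $M_k(I)$ is the mass of its class-$k$ exits. Put $\kappa_k=2^{-k/2-1}$. Then

$$\sum_kM_k([1,\ell])\le\tfrac12,\qquad M_k(\{i\})\le\kappa_k.\tag{4}$$

For the first bound, (2) and (3) give $\sum\gamma^{-7/2}\le8$ over the light children of $u_1,\dots,u_\ell$. Light exits, items and the possible heavy exit thus have total mass at most $(2^{7/2}\cdot8+8\cdot8+1)/400$. For the second, (1) shows that a position has at most $8^{k+1}$ key-term exits of class $k$ and at most $m8^{\bar k+1}$ items.

**Drop.** Let $F(i)=\min\{1,\mathrm{loss}(u_i)\}$ and $F(\ell+1)=1$. Define $R([i,j])=F(j+1)-F(i)$. This is additive and nonnegative, has total $1$, and can be estimated from at most three key-terms. If $R(\{i\})>0$, then $v(u_i)$ is attained by an exit at position $i$, and that exit has loss below $1$.

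Set $\nu_k=R-\sum_{j>k}M_j$ and $t_{j,k}=2^j(1+2^{-(k-j)/4})$. An interval $I$ is *valid at stage $k$* if

$$\nu_k(I)\ge M_k(I)+\kappa_k\quad\text{and every exit in $I$ of class $j<k$ has loss at least }t_{j,k}.$$

By (4), the interval $[1,\ell]$ is valid at stage $0$.

```
Algorithm 1: Hier-Search(m, θ)
  u ← root
  while u is a key-term:                      (one attempt)
      I ← [1, ℓ]
      for k = 0, 1, ..., k̄:                   (stage k)
          I ← Narrow(I, k)
          if Test(I, k) accepts an exit w:  u ← w; end the attempt
          if k = k̄ or Check(I, k) fails:    end the attempt
  return u
```

Each subroutine uses fresh samples. Let $\delta=1/12$.

**Narrow.** Let $r_0\ge0$ be the largest integer with $2^{r_0}\kappa_k\le M_k(I)+\kappa_k$. By (4), we can cut $I$ greedily into $2^{r_0}$ consecutive, possibly empty, pieces with $M_k\le3\kappa_k$ each. For $r=r_0-1,\dots,0$, split the remaining pieces into two consecutive halves of $2^r$ pieces. Estimate $\nu_k$ on each half to accuracy $\kappa_k2^{r/2}/40$, with failure probability $\delta2^{-r-2}$, and keep the half with the larger estimate.

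The returned piece always has $O(8^k)$ exits of class $k$ if $k<\bar k$, and $O(m8^k)$ if $k=\bar k$.

**Test, $k<\bar k$.** Run Median Elimination on the class-$k$ exits in $I$, if there are any, with accuracy $2^k$ and failure probability $\delta$. Form an unbiased estimate of the selected exit's loss, with variance at most $\delta4^k$. Accept the exit if the estimate is at most $4\cdot2^k$.

**Test, $k=\bar k$.** Estimate $v(u)$ with variance at most $\delta$, and clip the estimate to $[0,1/\theta]$ to get $\hat v$. To the items in $I$, add a dummy arm of mean $\theta(\hat v-3\cdot2^k)\in[-6,1]$. Its pulls are simulated and use no rounds. Run MOSS for $t=\lceil Cm2^k/\theta^2\rceil$ steps. Take the arm played at a uniformly random step, and accept it if it is an item.

There are $O(m8^k)$ arms and $\theta2^k\le2$. So for a large constant $C$, the chosen arm has expected suboptimality at most $\delta2^k$ in units of $v$.

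**Check.** This is a test with two properties. It fails with probability at least $1-\delta$ if $I$ is not valid at stage $k+1$. It passes with probability at least $1-\delta$ if

$$\nu_k(I)\ge0.9\kappa_k\quad\text{and every exit in $I$ of class $j\le k$ has loss at least }t_{j,k}.\tag{5}$$

Validity at stage $k+1$ is condition (5) with the smaller thresholds $\kappa_{k+1}$ and $t_{j,k+1}$. We therefore estimate $\nu_k(I)$, and the smallest loss in each class $j\le k$, to a third of the distance between the two thresholds. We compare each estimate with the midpoint. The failure probabilities are $\delta/2$ for $\nu_k(I)$ and $\delta2^{j-k-2}$ for class $j$.

### 4.2 Regret Analysis

An attempt may succeed only with small probability. We show that its expected progress still pays for its expected cost.

#### 4.2.1 One stage

**Lemma 1.** *Conditionally on the past, stage $k$ has the following properties.*

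1. *Its cost is $O(2^k)$. The expected loss of the accepted exit, counted as zero if there is none, is $O(2^k)$.*
2. *From a valid interval, with probability at least $3/4$ it accepts an exit or hands a valid interval to stage $k+1$.*
3. *It hands on an invalid interval with probability at most $1/4$.*

*Proof.* Narrow costs $O(\kappa_k^{-2}\sum_r(r+1)2^{-r})=O(2^k)$, and Test costs $O(2^k)$. In Check, class $j$ has $O(8^j)$ exits and needs accuracy $\Theta(2^j2^{-(k-j)/4})$. So Check costs

$$O\Big(2^k+\sum_{j\le k}2^j2^{(k-j)/2}(k-j+1)\Big)=O(2^k).$$

For $k<\bar k$, Chebyshev's inequality shows that a selected exit of loss $z\ge8\cdot2^k$ is accepted with probability at most $4^{k+1}/z^2$. The expected accepted loss is thus at most $8\cdot2^k$. For $k=\bar k$, the best arm is at least as good as the dummy. The expected accepted loss is then at most $\mathbb E|\hat v-v(u)|+(3+\delta)2^k$. This proves part 1.

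Now start from a valid interval. The average of $\nu_k$ over the pieces is at least $\kappa_k$. If the estimates are accurate, step $r$ of Narrow lowers this average by at most $\kappa_k2^{-r/2}/40$. These amounts sum to less than $0.1\kappa_k$. Hence, with probability at least $1-\delta$, the new interval has $\nu_k\ge0.9\kappa_k$. There are then three cases.

- If $k<\bar k$ and some class-$k$ exit in it has loss below $t_{k,k}=2^{k+1}$, Test accepts with probability at least $1-2\delta$.
- If $k<\bar k$ and there is no such exit, then (5) holds. The interval is valid at stage $k+1$, and Check, if reached, passes with probability at least $1-\delta$.
- If $k=\bar k$, then $R=\nu_k>0$, so some exit has loss below $1$. By validity it is an item. With probability at least $1-\delta$ we have $|\hat v-v(u)|\le1$. The dummy is then suboptimal by at least $2^k$, so it is chosen with probability at most $\delta$.

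Since $3\delta=1/4$, part 2 follows. Part 3 is the first property of Check. ∎

#### 4.2.2 The whole search

**Lemma 2.** *In expectation, Hier-Search asks $O(\Phi/\theta^2)$ questions, makes $O(m\Phi/\theta^2)$ recommendations, and has error $\mu^*-\mu_{\hat a}=O(\theta\Phi)$. The sum of $\mu(u)-\mu_a$ over its recommendations $a$, where $u$ is the node current at the time, has expectation $O(m\Phi^2/\theta)$.*

*Proof.* In one attempt, let $P_k$ and $Q_k$ be the probabilities of entering stage $k$ with a valid and an invalid interval. Let $S_k$ be the probability of accepting at stage $k$. Lemma 1 gives

$$P_{k+1}+S_k\ge\tfrac34P_k,\qquad Q_{k+1}\le\tfrac14(P_k+Q_k),$$

with $Q_0=P_{\bar k+1}=0$. Put $P=\sum_k2^kP_k$, and define $Q$ and $S$ likewise. Summing gives $P/2+S\ge3P/4$ and $Q\le(P+Q)/2$. Hence $P+Q\le8S$.

The attempt lowers the index by at least $S/2$ in expectation, and the total decrease over all attempts is at most $\Phi$. So the sum of $2^k$ over all stages of the run has expectation at most $16\Phi$. In particular the run ends almost surely.

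The losses of the accepted exits sum to $(\mu^*-\mu_{\hat a})/\theta$, so Lemma 1 gives the first three bounds. In stage $\bar k$, the expected total loss of the recommendations equals $t$ times the expected accepted loss. This is $O(2^{\bar k}m\Phi/\theta^2)$. Summing over stages and multiplying by $\theta$ gives the last bound. ∎

### 4.3 Lower Bound Analysis

We first study a search game in which leaves and internal nodes have the same price. A *valuation* $v$ gives the root the value $0$ and gives each internal node the maximum value of its children. A query chooses a node $w$ and a 1-Lipschitz function $\chi$. It observes $\chi(v(w))+\mathcal N(0,1/s)$, and $s$ is its *precision*.

All queries have the same precision $s$, where $1/s$ is an integer that is sufficiently large for the given tree. A more precise query can be simulated by averaging and adding noise, using at most twice its precision.

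**Proposition 3.** *There are absolute constants $L$ and $C$ with the following property. Let a tree have root index $\Phi\ge2L$, and put $H=\Phi/L-1$. There is a random valuation under which every algorithm of total precision at most $n$ outputs a leaf with $v\ge-H/8$ with probability at most $C(n+1)/H$.*

The proof occupies Sections 4.3.1–4.3.3.

#### 4.3.1 Hard preferences

Let $b\ge2$ be an absolute integer, to be fixed in Lemma 6. Set $J=2b^{1/3}$ and $L=3bJ^{9/2}98^{7/2}$.

We mark some nodes as *hubs*. The root is a hub of *depth* $x=0$. A hub $u$ with $x(u)<H$ receives a *spine*, which is an initial part of its heavy path. Each off-spine child $w$ of a spine node becomes a hub. It is joined to $u$ by a *link* $e$ of *length*

$$g_e\ge\max\{1,(\phi(u)-\phi(w))/L\},\tag{6}$$

and we set $x(w)=x(u)+g_e$. By (6), $x(u)<H$ implies $\phi(u)>L$. Hubs of depth at least $H$ are terminal, and all their descendants share their value.

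Follow the heavy path $u_0=u,u_1,\dots$ to the first $u_\ell$ with $\phi(u_\ell)\le\phi(u)-L$. There are two cases.

**Star case.** Suppose (1) is tight at some $u_i$ with $i<\ell$, for some $j\ge J^3$. The spine is $u_0,\dots,u_i$. The links to the children $c_1,\dots,c_j$ of $u_i$ form one *block* and have length $g=1+j^{1/3}/L$. Since $g\le2j^{1/3}/J$, the block has at least $bg^3$ links. All other links have length $\Phi$.

**Chain case.** Otherwise the spine is $u_0,\dots,u_{\ell-1}$. At each spine node, either (2) is tight or (1) is tight for some $j<J^3$. Either way,

$$\phi(u_i)-\phi(u_{i+1})\le\min\Big\{L,\ J^{9/2}\sum_{c\text{ light child of }u_i}\gamma(c)^{-7/2}\Big\}.$$

The link to a light child $c$ gets as its length the smallest power of $49$ that is at least $2\gamma(c)$. Summing the last display gives $\sum_eg_e^{-7/2}\ge3b$ over these links.

Order these links along the spine, breaking ties arbitrarily. For each length $g$, cut the links of that length into consecutive *blocks* of $bg^3$, leaving fewer than $bg^3$ over. Give each such block the *jump* $g^{-1/2}$. The jumps sum to at least $3-\sum_{k\ge1}7^{-k}>2$. Keep a family of blocks whose total jump $\Delta$ lies in $[2,3]$. Give the link to $u_\ell$ the length $\Delta$.

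Both cases satisfy (6). We take $s\le g_e^{-2}$ for all links $e$.

**Random values.** In each kept block, independently choose a uniformly random link as its *winner*. Its other links are *losers*. Links outside these blocks are *plain*.

Each winner $f$ has a *discount* $\rho_f\in[0,g_f]$. In the star case $\rho_f=0$. In the chain case, $\rho_f$ is the total jump of the following blocks at the same hub:

- blocks of length at most $g_f$ whose winner precedes $f$;
- longer blocks that lie entirely before $f$.

For a link $e$ leaving $u$, put $z(e)=x(u)-2g_e$. A link $e$ above a node $w$ is *visible from $w$* unless some loser $e'$ between $e$ and $w$ has $z(e')\le z(e)$. In that event $e'$ *hides* $e$. Hiding will prevent a single query from testing links of many lengths at once. For a hub $w$, define

$$v(w)=-x(w)+\sum_{f\text{ winner visible from }w}(g_f-\rho_f).\tag{7}$$

Across a link $e$, the value falls by exactly $\rho_e$ if $e$ is a winner, exactly $g_e$ if it is plain, and at least $g_e$ if it is a loser.

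Give each spine node $p$ of $u$ the largest value among the child hubs below it. Then $v(p)=v(u)-\rho(p)$. In the star case $\rho(p)=0$, and in the chain case

$$\rho(p)=\min\big(\{\Delta\}\cup\{\rho_f:f\text{ a winner at $u$ lying below }p\}\big).$$

The first winner has discount $0$, so this agrees with (7) at $p=u$. Thus $v$ is a valuation.

For a block $B$ of length $g$ at $u$, let $\mathcal F_B$ be the set of longer winners at $u$ that lie between the first and last links of $B$.

**Lemma 4.** *Moving the winner of $B$ from $e$ to $e'$ changes values only as follows:*

- *by at most $3g$ at nodes from which $e$ or $e'$ is visible;*
- *by at most $1$ at nodes from which a link of $\mathcal F_B$ is visible;*
- *by at most $2g^{-1/2}$ on a fixed set $\mathcal S_B$ of spine nodes of $u$.*

*Each spine node belongs to $\mathcal S_B$ for at most two blocks of each length.*

*Proof.* Among the other winners, only those in $\mathcal F_B$ change their discount, and by at most $g^{-1/2}$.

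Making $e$ a loser removes its term from (7), which is at most $g$. It also hides the winners $f$ above it with $z(f)\ge z(e)$. These start at depth at least $x(u)-2g$, so their terms sum to at most $2g$. If $e$ is hidden from a node, the loser that hides it also hides all these $f$, and nothing changes there. The same holds for $e'$. Lower spines move with their hubs.

It remains to treat the spine of $u$ in the chain case. Let $A(f)$ be the total jump of the blocks whose winners precede $f$. Let $A(p)$ be the total jump of those whose winners are not below $p$. At most one block of each length straddles $f$, so

$$A(f)-g_f^{-1/2}<\rho_f\le A(f),\qquad\text{and hence}\qquad\rho(p)\le A(p).\tag{8}$$

Use primes for quantities after the move. If the minimum defining $\rho(p)$ is attained at $e$, then

$$\rho(p)>A(p)-g^{-1/2}\ge A'(p)-2g^{-1/2}\ge\rho'(p)-2g^{-1/2}.$$

Otherwise $\rho'(p)\le\rho(p)+g^{-1/2}$. By symmetry, $|\rho(p)-\rho'(p)|\le2g^{-1/2}$.

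Put $p\in\mathcal S_B$ if $B$ is one of the first two blocks of length $g$ having a link below $p$. If $B$ has no link below $p$, then $\rho(p)$ is unaffected. If $B$ is the third or a later such block, a whole block of length $g$ lies below $p$ and before $B$. By (8), the winner of $B$ and all links of $\mathcal F_B$ then have discount greater than $\rho(p)$, both before and after the move. So $\rho(p)$ is again unaffected. ∎

#### 4.3.2 One hub

Let $o_u$ be the precision spent on the spine of $u$. Let $n_e$ be the precision spent on nodes from which $e$ is visible, and let $\bar n_e$ be all the precision spent below $e$. Define $Y_e=\min\{1,g_e^2n_e\}$, evaluated when $o_u$ first reaches $g_e$, or at the end if it never does.

**Lemma 5.** *Condition on the winners at all hubs other than $u$. Suppose $0\le\omega(g)\le g$ and $\omega(g)/\sqrt g$ is nondecreasing. Then, summing over links at $u$,*

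$$\mathbb E\sum_{f\text{ winner}}\omega(g_f)Y_f\le\frac{C_1}b\,\mathbb E\sum_{e\text{ loser}}\frac{\omega(g_e)}{g_e}\min\{n_e,g_e^{-2}\}+C_1\mathbb E\,o_u,$$

*where $C_1$ is absolute and independent of $b$. The same holds with $\bar n$ in place of $n$ throughout, including in $Y$.*

*Proof.* Fix a block $B$ of length $g$ and the winners of all other blocks. All counters at $u$ are now functions of the transcript. For distinct $e,e'\in B$, let $\mathbb P_e$ and $\mathbb P_{e'}$ be the laws with these winners. Put

$$Z=g^2n_{e'}+\sum_{f\in\mathcal F_B}n_f,\qquad\bar Z=Y_{e'}+\sum_{f\in\mathcal F_B}Y_f.$$

Let $\tau$ be the first time that $g^2n_e\ge1$, $Z\ge1$ or $o_u\ge g$, or the end of the run. At time $\tau$, each of these three quantities is at most twice its threshold. The variable $Y'=\min\{1,g^2n_e(\tau)\}$ satisfies $Y'\le Y_e\le Y'+\bar Z$.

Under $\mathbb P_e$, the log-likelihood ratio against $\mathbb P_{e'}$ at time $\tau$ is $X_1+X_2+(V_1+V_2)/2$. Here $X_1$ and $X_2$ are stopped martingales with conditionally Gaussian increments, coming from queries off and on the spine. Their accumulated variances are $V_1$ and $V_2$. Let $o_B$ be the precision spent on $\mathcal S_B$ until $o_u$ reaches $g$. Lemma 4 gives

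$$V_1\le18\min\{2,Y_e+\bar Z\},\qquad V_2\le4o_B/g\le8.$$

Each $X_i$ can be realized as a Brownian motion stopped at time $V_i$. So $\mathbb E_eX_1^2=\mathbb E_eV_1$, and $\mathbb E_eX_2^4=O(\mathbb E_eV_2^2)$ by the Burkholder–Davis–Gundy inequality. The log-likelihood ratio exceeds $30$ only if $X_1>6$ or $X_2>2$. By Markov's inequality,

$$\mathbb E_eY'\le\exp(30)\,\mathbb E_{e'}Y'+\tfrac12\mathbb E_e(Y_e+\bar Z)+O\big(\mathbb E_e(o_B/g)^2\big).$$

Rearranging,

$$\mathbb E_eY_e\le2\exp(30)\,\mathbb E_{e'}Y_e+3\mathbb E_e\bar Z+O\big(\mathbb E_e(o_B/g)^2\big).$$

Average this over ordered pairs $(e,e')$ and over the other winners at $u$, using $|B|-1\ge bg^3/2$. Then sum over the blocks of length $g$. Their sets $\mathcal F_B$ are disjoint, and $\sum_Bo_B\le2\min\{o_u,2g\}$. Writing $W_g$ for the expected sum of $Y_f$ over winners of length $g$, we get

$$W_g\le\frac{C_0}{bg^3}\,\mathbb E\sum_{e\text{ loser},\,g_e=g}Y_e+3\sum_{g'>g}W_{g'}+C_0\,\mathbb E\min\{1,o_u/g\}^2,$$

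with $C_0$ absolute.

Multiply by $\omega(g)$ and sum over $g$. Distinct block lengths differ by powers of $49$, so $\sum_{g<g'}\omega(g)\le\omega(g')/6$. The middle term is therefore at most half the left side. Also $\sum_gg\min\{1,o_u/g\}^2=O(o_u)$ and $Y_e\le g_e^2\min\{n_e,g_e^{-2}\}$. This proves the claim.

The only property of the counters we used is that the counter of a link includes every node from which it is visible. So the proof also applies to $\bar n$. ∎

#### 4.3.3 All hubs

Summing Lemma 5 directly would charge a deep query once for each hub above it. We choose weights that avoid this.

Define a *deficit* $y$ on hubs. It is $0$ at the root. It changes to $(y-g)_+$ across a winner of length $g$, and to $y+g$ across any other link. A *return* is a winner that takes a positive deficit to zero.

**Lemma 6.** *For a sufficiently large absolute $b$, an algorithm of total precision at most $n$ satisfies $\mathbb E\sum_{f\text{ return}}\min\{1,\bar n_f\}=O(n)$.*

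*Proof.* Call a query *fresh* at a link $e$ leaving $u$ if it is below $e$ and less than one unit of precision was spent earlier in the subtree of $u$. Let $p_e$ be the total precision of these queries. A query that is among the first $1/s$ below a link is fresh at all lower links on its path. Hence

$$0\le\min\{1,\bar n_e\}-p_e,\qquad\sum_e\big(\min\{1,\bar n_e\}-p_e\big)\le n.\tag{9}$$

Let $\Psi(y)=(1+y)^{-1/2}$, and let $\psi_e\le1$ be the absolute change of $\Psi(y)$ across $e$. Let $\Sigma_+$ and $\Sigma_-$ be the sums of $\psi_ep_e$ over winners and over non-winners. The links at which a query is fresh are consecutive. Telescoping $\Psi$ along them gives

$$\Sigma_-\le\Sigma_++n.$$

At a hub of deficit $y$, apply Lemma 5 with the counters $\bar n$ and the weights

$$\omega(g)=\sqrt g\,\big[\Psi((y-g)_+)-\Psi(y)\big].$$

Fresh queries occur while $o_u<1$, so $\psi_fp_f\le\omega(g_f)Y_f$ for each winner $f$. We also have

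$$\omega(g)/g\le16\,[\Psi(y)-\Psi(y+g)].$$

For $y\le2g$, this holds because the bracket on the right is at least $\frac g2(4g)^{-3/2}$. For $y>2g$, it holds because $|\Psi'|$ varies by a factor of at most $3^{3/2}$ on $[y-g,y+g]$.

Fix $b\ge32C_1$. Summing over hubs and using (9),

$$\mathbb E\Sigma_+\le\tfrac12(\mathbb E\Sigma_-+n)+C_1n.$$

Therefore $\mathbb E\Sigma_-=O(n)$.

Between two returns on a path there is a non-winner that leaves deficit zero, and it has $\psi_e>1/4$. So $\sum_{f\text{ return}}p_f\le n+4\Sigma_-$. Applying (9) again finishes the proof. ∎

*Proof of Proposition 3.* Append queries of total precision $1$ at the output leaf. Cut every downward path from the root into *excursions* at the hubs of deficit zero. Call a link *critical* if its length is at least the total length of the earlier links in its excursion. Successive critical links in an excursion have lengths at least $1,1,2,4,\dots$, so their values $g^{-2}$ sum to at most $3$.

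From any node, at most two critical losers per excursion are visible. To see this, suppose $e_1,e_2,e_3$ are critical losers, in this order, in an excursion starting at depth $r$. Then $g_{e_3}\ge2g_{e_1}$, so

$$z(e_3)\le r-g_{e_3}\le r-2g_{e_1}\le z(e_1).$$

Thus $e_3$ hides $e_1$.

For each critical loser $e$, split the queries counted in $n_e$ according to the first return after $e$ on the query's path. Over all $e$, the parts with no such return total at most $2(n+1)$. The parts assigned to a given return $f$ total at most $2\bar n_f$. After truncation at $g_e^{-2}$, they also total at most $3$. Therefore

$$\sum_{e\text{ critical loser}}\min\{n_e,g_e^{-2}\}\le2(n+1)+3\sum_{f\text{ return}}\min\{1,\bar n_f\}.$$

At a given hub, a link is critical exactly when its length is at least a threshold determined by the winners above. Apply Lemma 5 with $\omega(g)=g$ for such lengths and $\omega(g)=0$ otherwise. Summing over hubs and using Lemma 6 gives

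$$\mathbb E\sum_{f\text{ critical winner}}g_fY_f=O(n+1).$$

Let $G$ be the total length of the critical winners visible from the output leaf. Because of the appended queries, each such winner $f$, at a hub $u$, has $Y_f=1$ or $g_f\le o_u$. Spines are disjoint, so $\mathbb EG=O(n+1)$.

Let $\Lambda$ be the total length of the links on the output path that are not visible winners. By (7), the output has value at most $-\Lambda$. Consider an excursion whose non-winners have total length $\sigma$.

- If $\sigma=0$, the excursion is a single critical winner.
- If $\sigma>0$, its winners other than the return have total length at most $\sigma$, and a non-critical return has length at most $2\sigma$.

So the non-critical winners on the path have total length at most $3\Lambda$. The path has length at least $H$, which gives $H\le G+4\Lambda$. An output of value at least $-H/8$ thus forces $G\ge H/2$. Markov's inequality completes the proof. ∎

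#### 4.3.4 Adding item recommendations

**Lemma 7.** *For every agent that makes at most $T$ recommendations and asks at most $T/m$ questions, there is $\mu\in[\frac12,1]^N$ on which its error is $\Omega(\min\{1,\sqrt{D_m/T}\})$ with probability at least $1/3$.*

*Proof.* Let $\Phi_0$ be a large constant. Increasing $T$ only helps the agent.

*Case $\Phi_m\le\Phi_0$.* Here $D_m\asymp\min\{N,m\}$, and we may assume $T\ge\min\{N,m\}$. Start with all means equal to $\frac12$. Raise one uniformly random item by $\epsilon=\frac1{10}\sqrt{\min\{N,m\}/T}$. The average KL divergence from the unraised to the raised instance is at most $\frac{\epsilon^2}2(T/m+T/N)\le\frac1{100}$. By Pinsker's inequality, the agent outputs the raised item with probability at most $1/N+0.08<2/3$.

*Case $\Phi_m>\Phi_0$.* Draw $v$ from Proposition 3 on $\mathcal H_m$. We may assume $T\ge mH^3$. Put $h=H/16$ and $\theta^2=cHm/T$ for a small constant $c$.

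In each bundle $\beta$, independently choose a uniformly random *special* item and give it the mean $\frac12+\theta(v(\beta)+h)_+$. All other items have mean $\frac12$. Call $\beta$ *good* if $v(\beta)>-h$. An output outside the good bundles has error $\theta h=\Omega(\sqrt{D_m/T})$. So it suffices to show that the output lies in a good bundle with probability at most $1/2$.

Consider a *simulated* environment. Every recommendation has mean $\frac12$. A key-term is answered using only the bundles that it fully contains, with mean $\lambda/2$ if there are none. This environment can be run in the search game with total precision $O(cH)$.

Call a round *exposed* if it recommends the special item of a good bundle, or asks about a key-term that cuts a good bundle. True and simulated means differ only in exposed rounds, and by at most $\theta h$. Let $X$ be $(\theta h)^2$ times the number of exposed rounds. Define

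$$w_\beta=(\theta h)^2\Big(\#\{\text{questions cutting }\beta\}+\tfrac1m\#\{\text{recommendations in }\beta\}\Big).$$

These weights sum to at most $\bar w=3cHh^2$. Let $w_{\rm good}$ be their sum over good bundles. In the simulation, the special items are independent of $v$ and the transcript. Every bundle has at least $m$ items, so $\mathbb E[X\mid v,\text{transcript}]\le w_{\rm good}$.

Put $\eta=1/5$. After the simulation, form a list from the output's bundle and $\lceil\bar w/\eta^4\rceil$ independent draws, each equal to $\beta$ with probability $w_\beta/\bar w$. Run Median Elimination on this list in the search game, with accuracy $h$ and failure probability $1/2$. This uses precision $O(cH+1)$.

If the output's bundle is good or $w_{\rm good}\ge\eta^4$, the procedure finds a leaf with $v\ge-2h=-H/8$ with probability at least $1/4$. By Proposition 3, that condition has probability $O(c+1/H)$. This is at most $\eta$ for suitable $c$ and $\Phi_0$. By Markov's inequality, the event

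$$\mathcal E=\{\text{the output's bundle is good, or }X>\eta^2\}$$

has probability at most $2\eta$ in the simulation.

Finally, let a hybrid environment answer truthfully while the running value of $X$, including the current round, is at most $\eta^2$. Afterwards it answers as in the simulation. Its KL divergence from the simulation is at most $\eta^2/2$, so it gives $\mathcal E$ probability at most $2\eta+\eta/2=1/2$. It agrees with the true environment unless $X>\eta^2$. So the true output lies in a good bundle with probability at most $1/2$. ∎

### 4.4 Overall Regret

**Theorem 1.** *For every hierarchy, every $T\ge1$ and every $m\in\{1,2,4,\dots\}$,*

$$\mathrm{Err}(T,m)\asymp\min\Big\{1,\sqrt{D_m/T}\Big\}.$$

*For every hierarchy and every $T\ge1$,*

$$\mathrm{Reg}^*(T)\asymp\min\Big\{T,\ \inf_m\Big(\frac Tm+\sqrt{D_mT}\Big)\Big\}.$$

*The constants depend only on $\lambda$.*

*Proof.* **Upper bounds.** Fix $m$. Both bounds are trivial if $D_m\ge T$. If $D_m=N$ or $\Phi_m=0$, then $N\le2D_m$. In that case run MOSS on all items and, for the error bound, output the item of a random round. In the remaining case, $\Phi=\Phi_m\ge1$ and $D_m=m(1+\Phi)^3<T$. Put $\theta=\sqrt{m\Phi/T}\le1/\Phi$.

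For regret, run Hier-Search and then recommend its output, stopping at round $T$. Let $\hat a$ be the output of the untruncated run. Every current node $u$ contains $\hat a$, so a recommendation $a$ has regret at most $(\mu^*-\mu_{\hat a})+(\mu(u)-\mu_a)$. A question has regret at most $1$. By Lemma 2, the total is

$$O\big(\Phi/\theta^2+T\theta\Phi+m\Phi^2/\theta\big)=O\big(T/m+\sqrt{D_mT}\big).$$

For the error, the budgets must hold surely. Run independent copies at the scales $\theta_i=C'2^i\theta$, for all $i\ge0$ with $\theta_i\le1/\Phi$. Give copy $i$ a fraction $2^{-i-1}$ of each budget. For a large constant $C'$, Lemma 2 and Markov's inequality show that each copy finishes with probability at least $3/4$.

Return the output of the finishing copy with the smallest $i$, or any item if there is none. The expected error is $\sum_{i\ge0}4^{-i}O(\theta_i\Phi)=O(\sqrt{D_m/T})$. The first term with $\theta_i\Phi>1$ covers the case where no copy finishes.

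**Lower bounds.** Lemma 7 gives the bound on the error. Now take a policy with worst-case regret $\mathcal R$. On $[\frac12,1]^N$, each question has regret at least $(1-\lambda)/2$. So the policy asks at most $\mathcal R'=2\mathcal R/(1-\lambda)$ questions in expectation. If $T<20\mathcal R'$, we are done. Otherwise take the largest $m$ with $T/m\ge20\mathcal R'$.

Run the policy, halt it if it tries to ask more than $T/m$ questions, and output the item of a uniformly random round. Each of the following has probability at most $1/20$:

- the run is halted;
- the random round is a question;
- its item has error above $20\mathcal R/T$.

Lemma 7 therefore gives $\mathcal R=\Omega(\min\{T,\sqrt{D_mT}\})$. Maximality of $m$ gives $\mathcal R=\Omega(T/m)$. ∎

**Remark.** Without key-terms the minimax regret is of order $\min\{T,\sqrt{NT}\}$. A hierarchy replaces $N$ by $D_m$ at the price of $T/m$ questions. Minimizing over $m$ gives an order-optimal question budget from the tree and the horizon alone. Taking $m=1$ shows that $\Theta(D_1/\epsilon^2)$ interactions are necessary and sufficient for expected error $\epsilon$, for all $\epsilon$ below a constant.

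## 5 Examples

### 5.1 Three Hierarchies

If a node has $d+1$ children of equal index, its own index is larger by exactly $d^{1/3}$. Along a nested chain, $\phi_{i+1}-\phi_i=\phi_{i+1}^{-7/2}$, so a chain on $N$ items has index $\Theta(N^{2/9})$. For sizes that are powers of two and $m\le N$, Theorem 1 gives the following orders.

| Hierarchy | $D_m$ | $\mathrm{Reg}^*(T)$ | Range of $T$ |
|---|---|---|---|
| $K$ categories of $A$ items | $\min\{N,mK+A\}$ | $K^{1/3}T^{2/3}+\sqrt{AT}$ | $K+A$ to $KA^3$ |
| Complete binary tree | $m\log^3(2N/m)$ | $T^{2/3}\log(2N/T^{1/3})$ | $\log^3N$ to $N^3$ |
| Nested chain | $m^{1/3}N^{2/3}$ | $N^{2/7}T^{4/7}$ | $N^{2/3}$ to $N^3$ |

Below each range the regret is $\Theta(T)$. Above it the regret is $\Theta(\sqrt{NT})$, and questions save at most a constant factor in the worst case. The first row is the shape used in the synthetic experiment of [1].

### 5.2 A Closed Form up to Logarithms

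Let $d(u)$ be the number of light children of $u$. Let $d_{\max}$ be its maximum, and let $d_\Sigma$ be its largest sum along a root-to-leaf path.

**Proposition 8.** *With $\Gamma=\max\{d_{\max}^{1/3},d_\Sigma^{2/9}\}$, we have $\Gamma\le\Phi_1\le2\Gamma\log_2N$.*

*Proof.* By (1), $\Phi_1\ge d_{\max}^{1/3}$. By (2), every child $c$ of $u$ satisfies $\phi(u)-\phi(c)\ge d(u)\Phi_1^{-7/2}$. Summing along a path gives $\Phi_1^{9/2}\ge d_\Sigma$.

For the upper bound, we show $\phi(u)\le2\Gamma r$ by induction on $r=\lfloor\log_2|u|\rfloor$. The descendants of $u$ with the same $r$ form a path, and all their other children have index at most $2\Gamma(r-1)$. Work up this path from the bottom. At each node, the value

$$x=2\Gamma(r-1)+\Gamma+\Gamma^{-7/2}\sum_wd(w)$$

satisfies (1) and (2), where $w$ ranges over that node and the path nodes below it. The last term is at most $\Gamma$. ∎

Up to a factor $O(\log^3N)$, an arbitrary hierarchy is therefore as hard to search as $d_{\max}+d_\Sigma^{2/3}$ unstructured items.

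## 6 Conclusion

We determined the minimax regret of conversational bandits with discounted-maximum key-term rewards, up to constants, for every hierarchy and every horizon. The recursion (1)–(2) guides an optimal algorithm and also yields the hard instances. Our analysis assumes Gaussian noise, a known discount and horizon, and key-terms that form a tree. We did not optimize the constants. Overlapping key-terms and the top-fraction averages measured in [1] are not covered.
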